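# THE LIMITS OF MINIMUM DIVERGENCE ESTIMATION FOR A STRUCTURED GAUSSIAN MEAN IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how robust a minimum divergence estimator can be when its divergence, weights and tuning rule are chosen freely. We observe $N$ samples of a $p$-variate unit-covariance Gaussian with contamination ratio $\epsilon\le 1/4$, where $p/N\to\infty$. The mean lies in a known set $\boldsymbol\Theta$ inside a ball of radius $D\ge\epsilon$. When $\log|\boldsymbol\Theta|=o(N)$, pairwise tests attain error $O(\epsilon)$. A divergence, however, scores each candidate without reference to the rest of $\boldsymbol\Theta$. We prove that with $r$ adaptive stages of such criteria, the optimal error in the worst case over these sets is $\epsilon(D/\epsilon)^{2^{-r}}$, up to absolute constants. For a single maximization we find the exact constant as $D\to\infty$. The optimum is attained by a median likelihood-ratio criterion that needs no integration or tuning. Smooth strictly concave criteria, which include the $\mathcal K$-divergence objective and weighted likelihoods, do worse. On some convex set of low complexity, $e^{o(N)}$ adaptive fits still leave an error of $D/4$.

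***Index Terms—*** Divergences, minimax lower bounds, robust statistics.

## 1. INTRODUCTION

The maximum likelihood estimator (MLE) applies one objective function to every model, and the model only specifies the set over which that function is maximized. Many robust alternatives keep this structure and change the objective. Examples are the estimators based on the Hellinger distance [1], the $\beta$-divergence [2] and the $\gamma$-divergence [3].

The minimum $\mathcal K$-divergence estimator (M$\mathcal K$DE) of Sorek and Todros [4] enlarges this class considerably. It weights the log-likelihood by a Parzen estimate computed from the whole sample, and it selects the bandwidth after fitting several values. Iterative reweighting schemes appear in [5], [6]. This raises the question of whether some choice of weights, kernel or divergence gives optimal robustness in every model of low complexity.

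There are reasons to expect so. When the underlying distribution is known exactly, minimum distance functionals have nearly optimal bias [7]. From samples, the estimators in [8]-[10] have guarantees that depend on the complexity of the model and not on the dimension. However, their objectives involve comparisons across the entire model.

The known negative results do not settle the question. The bias bound in [11] concerns locally linear functionals. Robust testing of a Gaussian mean requires a sample size linear in the dimension [12], [13]. Hence a robust distance cannot be estimated from few samples, but an estimator only needs to rank candidates. This distinction is studied in [14], where pairwise comparison is shown to succeed for total variation and the log-likelihood is shown to fail.

**Main contribution:** We answer the question for a Gaussian mean, when the dimension is a large multiple of the sample size. No form or regularity is imposed on the criteria, beyond measurability.

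- In the worst case over low-complexity models of radius $D$, one stage of maximization incurs an error of order $\sqrt{\epsilon D}$, although $O(\epsilon)$ is statistically attainable. We identify the exact constant.
- With $r$ stages the optimal order is $\epsilon(D/\epsilon)^{2^{-r}}$. Thus $\log_2\log(D/\epsilon)+O(1)$ stages are necessary and sufficient for error $O(\epsilon)$.
- With smooth strictly concave criteria, such as that of the M$\mathcal K$DE, the worst-case error over low-complexity convex models remains of order $D$ after subexponentially many stages.

The proofs draw on several earlier ideas. Contamination is hidden in random directions, as in [12]. Lemma 2 is a form of reverse hypercontractivity [15]. Stages are removed one at a time, as in round elimination [16]. Theorem 3 is in the spirit of the lower bounds for convex programs in [17]. Medians of loss differences are used in [18], [19], within tournaments and min-max problems.

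## 2. STAGED MINIMUM DIVERGENCE ESTIMATORS

In this section, we define the class of estimators under study. The samples $\mathbf x_1,\ldots,\mathbf x_N\in\mathbb R^p$ are drawn independently from

$$G=(1-\epsilon)\,\mathcal N(\boldsymbol\theta_0,\mathbf I)+\epsilon Q,\qquad \boldsymbol\theta_0\in\boldsymbol\Theta. \tag{1}$$

Here $0<\epsilon<1/2$, the distribution $Q$ is arbitrary, and $\boldsymbol\Theta$ is a compact subset of $\{\|\boldsymbol\theta\|\le D\}$. We call $(\boldsymbol\Theta,\boldsymbol\theta_0,Q)$ an *instance*. The complexity of the model is measured by

$$w(\boldsymbol\Theta)\triangleq\mathbb E\sup\nolimits_{\boldsymbol\theta\in\boldsymbol\Theta}|\boldsymbol\theta^T\mathbf z|,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I).$$

For a set of $M$ points, or its convex hull, $w(\boldsymbol\Theta)\le D\sqrt{2\log(2M)}$.

We identify distributions with their densities. The standard normal density in any dimension is $\phi$, and $\Phi$ is the univariate standard normal distribution function. The maximum bias of the univariate median [20] is

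$$\alpha_\epsilon\triangleq\Phi^{-1}\!\left(\frac{1}{2(1-\epsilon)}\right).$$

It is convex in $\epsilon$ and satisfies $\alpha_\epsilon<2\epsilon$ for $\epsilon\le1/4$.

**Definition 1.** *An $r$-stage estimator of width $k$ operates as follows. At each stage it constructs $k$ criteria $\mathcal J:\mathbb R^p\to[-\infty,\infty]$ from the samples, its internal randomness and the results of earlier stages. It then obtains the maximizer of each criterion over $\boldsymbol\Theta$, with ties broken lexicographically. Its output $\hat{\boldsymbol\theta}\in\mathbb R^p$ is any function of the samples, the randomness and these maximizers. All maps are jointly Borel. They may depend on $N,p,\epsilon,D$, but not on $\boldsymbol\Theta$.*

An empirical divergence between the data and $\mathcal N(\boldsymbol\theta,\mathbf I)$ does not involve $\boldsymbol\Theta$, so its minimizer is a one-stage estimator. A grid of $k$ tuning values gives width $k$, and a pilot fit adds one stage. In particular, the M$\mathcal K$DE maximizes

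$$\mathcal J_h(\boldsymbol\theta)=\sum\nolimits_{n=1}^N w_n\log\phi(\mathbf x_n-\boldsymbol\theta)-\log\int\hat g(\mathbf y;h)\phi(\mathbf y-\boldsymbol\theta)\,d\mathbf y, \tag{2}$$

where $\hat g$ is the Parzen estimate and the weights $w_n$ sum to one. Up to a constant, (2) equals

$$\boldsymbol\theta^T\sum\nolimits_n w_n\mathbf x_n-\log\int\hat g(\mathbf y;h)\phi(\mathbf y)e^{\boldsymbol\theta^T\mathbf y}d\mathbf y,$$

which is differentiable and strictly concave.

**Remark 1.** *Definition 1 excludes objectives that are built from the model. Examples are those in [8]-[10], penalties tailored to $\boldsymbol\Theta$, and estimating equations that use its tangent directions.*

## 3. LIMITS ON ROBUSTNESS

In this section, we state the lower bounds. Fix a failure probability $\eta\in(0,1)$. The letter $C$ denotes constants that may depend on $\epsilon,D,r,\eta$ and on the parameter $\alpha$ below, but not on $N,p,k$. Theorems 1-3 assume that

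$$p\ge CN\quad\text{and}\quad\log k\le N \tag{3}$$

for a sufficiently large $C$. The size of the models is governed by

$$\Delta\triangleq N\sqrt{N/p}+\log(2k),$$

which is $o(N)$ whenever $p/N\to\infty$ and $\log(2k)=o(N)$.

### 3.1. Arbitrary criteria

The following theorem is the main result.

**Theorem 1** (Any number of stages)**.** *There are absolute constants $c,C_1>0$ with the following property. Assume (3), $\epsilon\le1/4$ and $(D/\epsilon)^{2^{-r}}\ge C_1$. For every $r$-stage estimator of width $k$, there is an instance with $\log|\boldsymbol\Theta|\le C\Delta$ on which*

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|\ge c\,\epsilon\,(D/\epsilon)^{2^{-r}} \tag{4}$$

*with probability at least $1-\eta$.*

For ordinary minimum divergence estimators, the constant can be determined.

**Theorem 2** (One stage)**.** *Let $0<\alpha<\alpha_\epsilon$, let $D$ be sufficiently large in terms of $\epsilon$ and $\alpha$, and assume (3). For every one-stage estimator of width $k$, there is an instance with $\log|\boldsymbol\Theta|\le C\Delta$ on which, with probability at least $1-\eta$, all $k$ maximizers are at distance at least $2\sqrt{\alpha D}$ from $\boldsymbol\theta_0$.*

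**Remark 2.** *For fixed $k$ and $p\ge N^3$, the number of candidates in these models is bounded independently of $N$ and $p$. Some condition like $p\gtrsim N$ is necessary. If $\epsilon<1/5$ and $p/N\to0$, Tukey's median has error $O(\epsilon)$ [21], and so does its nearest point in $\boldsymbol\Theta$, which is a one-stage estimator.*

**Remark 3.** *Theorem 1 extends to the mixture $\frac12\mathcal N(\mathbf 0,\mathbf I)+\frac12\mathcal N(\boldsymbol\theta,\mathbf I)$, the unit-variance version of the example in [4]. Replace each sample from (1), with probability $(1-\epsilon)/(2-\epsilon)$, by a standard normal vector. The result is a sample from this mixture with contamination ratio $\epsilon/(2-\epsilon)$.*

### 3.2. Concave criteria

Next, we consider the objective (2), weighted likelihoods, and any iteration built from them. For these, additional stages do not help.

**Theorem 3** (Concave criteria)**.** *Assume (3). Consider an estimator that maximizes $k$ criteria in total, over any number of stages, each of them differentiable and strictly concave on $\mathbb R^p$. There is an instance in which $\boldsymbol\Theta$ is the convex hull of at most $\exp(C(\Delta+\log N))$ points and*

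$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|\ge D/4$$

*with probability at least $1-\eta$. Here the constants depend only on $\epsilon,D,\eta$.*

## 4. THE ITERATED MEDIAN LIKELIHOOD-RATIO ESTIMATOR

In this section, we show that Theorems 1 and 2 are sharp. Set $\hat{\boldsymbol\theta}^{(0)}=\mathbf 0$ and

$$\hat{\boldsymbol\theta}^{(t)}\triangleq\arg\max_{\boldsymbol\theta\in\boldsymbol\Theta}\ \operatorname*{med}_{1\le n\le N}\ \log\frac{\phi(\mathbf x_n-\boldsymbol\theta)}{\phi(\mathbf x_n-\hat{\boldsymbol\theta}^{(t-1)})}. \tag{5}$$

This estimator has width one, and it uses neither $\epsilon$ nor $D$.

**Theorem 4** (Achievability)**.** *Let $\alpha>\alpha_\epsilon$ and $N\ge C(1+w(\boldsymbol\Theta)^2)$, where $C$ depends only on $\epsilon,\alpha,\eta$. In any dimension, with probability at least $1-\eta$,*

$$\|\hat{\boldsymbol\theta}^{(1)}-\boldsymbol\theta_0\|\le2\sqrt{\alpha\max(D,\alpha)}$$

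*and, for all $r\ge1$,*

$$\|\hat{\boldsymbol\theta}^{(r)}-\boldsymbol\theta_0\|\le8\alpha\max\left(1,D/(8\alpha)\right)^{2^{-r}}.$$

Theorem 4 also covers the convex models of Theorem 3 when $\Delta=o(N)$. The failure on those models is therefore caused by concavity. Combining the bounds gives the minimax error.

**Corollary 1.** *Fix $\epsilon\le1/4$, $D\ge\epsilon$ and $r$. Let $N\to\infty$, $p/N\to\infty$ and $\log k=o(N)$. Let $\delta_r^*$ be the infimum of those $\delta$ for which some sequence of $r$-stage estimators of width $k$ has error at most $\delta$, with probability tending to one, along every sequence of instances with $\log|\boldsymbol\Theta|=o(N)$. Then, for an absolute constant $c'>0$,*

$$c'\epsilon(D/\epsilon)^{2^{-r}}\le\delta_r^*\le16\,\epsilon(D/\epsilon)^{2^{-r}}.$$

*For one-stage estimators that output one of their maximizers, and any fixed $\epsilon<1/2$, the corresponding infimum is $(2+o(1))\sqrt{\alpha_\epsilon D}$ as $D\to\infty$.*

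*Proof.* The upper bound is Theorem 4 with $\alpha=2\epsilon$. If $(D/\epsilon)^{2^{-r}}\ge C_1$, the lower bound is Theorem 1. Otherwise it suffices to show that $\delta^*_r\ge\epsilon/2$. This holds because two Gaussians whose means are $\epsilon$ apart have total variation distance below $\epsilon/(1-\epsilon)$, so they can produce the same $G$ in (1). The last statement follows from Theorems 2 and 4 by letting $\alpha\to\alpha_\epsilon$. ∎

## 5. PROOFS

The lower bounds use a random model that contains the true mean and many decoys. For Theorems 1 and 2, the contamination makes a single decoy look like the true mean. We then show that, among sufficiently many decoys, one outranks it.

We use three standard facts.

**(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ [22, Cor. 5.35].

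**(F2)** Let $p\ge2N$ be large, let $\mathbf z$ be standard normal in $\mathbb R^{p-N}$, and fix $\mathbf y$. Then $\|\mathbf z-\mathbf y\|\ge\sqrt p/2$ with probability at least $1-2e^{-p/200}$. This follows from (F1), since $\mathbf y=\mathbf 0$ is the worst case.

**(F3)** Call a law on $\mathbb R$ *$\Lambda$-regular* if its density is within a factor $\Lambda$ of a normal density with variance at most $\Lambda$. If $\mathbf A$ has independent $\Lambda$-regular entries and $f$ is 1-Lipschitz, then
$$\Pr(|f(\mathbf A)-\mathbb Ef(\mathbf A)|\ge t)\le2e^{-t^2/C_\Lambda}$$
in every dimension. This follows from the Gaussian logarithmic Sobolev inequality by bounded perturbation, tensorization and Herbst's argument [23, Ch. 5].

### 5.1. Two lemmas

The first lemma replaces the posterior law of the hidden directions by a product measure. Let $\mathbf X$ denote the $N\times p$ data matrix.

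**Lemma 1.** *Let $\gamma$ be a fixed positive $C^1$ density on $\mathbb R^d$ with finite second moment. Suppose that $\|\nabla\log\gamma(\mathbf b)\|\le C(1+\|\mathbf b\|)$ and $\gamma\ge(1-\epsilon)\mathcal N(\mathbf m,\mathbf I)$. There are two joint laws $P,\tilde P$ of $\mathbf X$ and a $p\times d$ matrix $\mathbf V$ such that:*

*(i) Under $P$, the matrix $\mathbf V$ is standard Gaussian. Given $\mathbf V$, the samples are i.i.d. from (1) with $\boldsymbol\theta_0=\mathbf V\mathbf m/\sqrt p$.*

*(ii) Under $\tilde P$, given $\mathbf X$, and in an orthonormal basis of $\mathbb R^p$ determined by $\mathbf X$, the rows of $\mathbf V$ are independent. The first $N$ have density $\gamma$, and the others are standard normal.*

*(iii) If $p\ge CN$, every event $E$ satisfies $P(E)\le\eta+e^K\tilde P(E)$, where $K\triangleq CN\sqrt{N/p}$.*

*Property (iii) persists when independent variables with the same law are adjoined to both experiments.*

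*Proof.* To define $P$, draw a standard Gaussian $\mathbf V$ and put

$$\mathbf R=\mathbf V^T\mathbf V/p,\qquad \mathbf U=\mathbf V(\mathbf V^T\mathbf V)^{-1/2},\qquad \mathbf e=(\mathbf R^{1/2}-\mathbf I)\mathbf m.$$

With independent $\mathbf b_n\sim\gamma$ and standard normal $\mathbf z_n$, let

$$\mathbf x_n=\mathbf U(\mathbf b_n+\mathbf e)+(\mathbf I-\mathbf U\mathbf U^T)\mathbf z_n.$$

The component $\mathcal N(\mathbf m,\mathbf I)$ of $\gamma$ yields $\mathcal N(\mathbf V\mathbf m/\sqrt p,\mathbf I)$, which proves (i).

To define $\tilde P$, draw a standard Gaussian $\mathbf X$. Let $\mathbf o_n$ be the orthonormal rows of $(\mathbf X\mathbf X^T)^{-1/2}\mathbf X$, and put $\mathbf b_n'=\mathbf V^T\mathbf o_n$. Given $\mathbf X$, let $\mathbf V$ have density $\prod_n\gamma(\mathbf b'_n)/\phi(\mathbf b'_n)$ relative to the standard Gaussian law. Completing the $\mathbf o_n$ to a basis gives (ii). Since $\mathbf b_n=\mathbf U^T\mathbf x_n-\mathbf e$,

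$$\log\frac{dP}{d\tilde P}=\sum_{n=1}^N\left[\log\frac{\gamma(\mathbf b_n)}{\gamma(\mathbf b_n')}+\frac{\|\mathbf b_n+\mathbf e\|^2-\|\mathbf b_n'\|^2}{2}\right]. \tag{6}$$

Let $\mathbf B$, $\bar{\mathbf B}$ and $\mathbf B'$ have rows $\mathbf b_n$, $\mathbf b_n+\mathbf e$ and $\mathbf b_n'$, and let $\mathbf S=\mathbf X\mathbf X^T/p$. Then $\mathbf B'=\mathbf S^{-1/2}\bar{\mathbf B}\mathbf R^{1/2}$. Under $P$, the matrix $p\mathbf S-\bar{\mathbf B}\bar{\mathbf B}^T$ is Wishart with $p-d$ degrees of freedom. By Markov's inequality and (F1), with $P$-probability at least $1-\eta$,

$$\|\mathbf B\|_F\le C\sqrt N,\qquad\|\mathbf R-\mathbf I\|\le C/\sqrt p,\qquad\|\mathbf S-\mathbf I\|\le C\sqrt{N/p}\le\tfrac12.$$

On this event, $\|\mathbf B'-\mathbf B\|_F+\|\bar{\mathbf B}-\mathbf B\|_F\le CN/\sqrt p$. By the gradient bound and the Cauchy-Schwarz inequality, (6) is then at most $C\sqrt N\cdot N/\sqrt p$. This proves (iii). Adjoining independent variables does not change (6). ∎

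The second lemma shows that decoys sharing a common center reach the top of any ranking.

**Lemma 2.** *Let $\mathbf A\in\mathbb R^p$ have independent $\Lambda$-regular entries, and let $0<s<1$. Put $\mathbf y_j=\sqrt{1-s^2}\,\mathbf A+s\boldsymbol\xi_j$, with independent standard normal $\boldsymbol\xi_j$, and let $\nu$ be the law of $\mathbf y_1$. There is $a=a(\Lambda,s)$ such that, for every Borel total order on $\mathbb R^p$ and every $0<\beta\le1/2$, some set $\mathcal B$ has the following properties:*

*(i) $\nu(\mathcal B)=\beta$, and every point of $\mathcal B$ outranks every point outside it.*

*(ii) If $M\ge\beta^{-a}$, one of $\mathbf y_1,\ldots,\mathbf y_M$ lies in $\mathcal B$ with probability at least $1-2\beta$.*

*Proof.* Let $u(\mathbf y)$ be the $\nu$-measure of the points ranked at least as high as $\mathbf y$. Since $\nu$ has no atoms, $\int u^jd\nu$ is the probability that the first of $j+1$ independent draws is the lowest, namely $1/(j+1)$. Hence $u$ is uniform under $\nu$, and $\mathcal B=\{u\le\beta\}$ satisfies (i).

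Put $\pi(\mathbf a)=\Pr(\sqrt{1-s^2}\,\mathbf a+s\boldsymbol\xi_1\in\mathcal B)$ and $\mathcal A=\{\pi\ge\beta/2\}$. Since $\mathbb E\pi(\mathbf A)=\beta$, we have $\Pr(\mathbf A\in\mathcal A)\ge\beta/2$. Applying both tails in (F3) to the distance from $\mathcal A$ gives

$$\operatorname{dist}(\mathbf A,\mathcal A)^2\le4C_\Lambda\log(4/\beta)$$

with probability at least $1-\beta$. The Cauchy-Schwarz inequality for a shifted Gaussian gives

$$\pi(\mathbf a)\ge\pi(\mathbf a')^2\exp(-\|\mathbf a-\mathbf a'\|^2/s^2).$$

Therefore, for a suitable $a$, we have $\pi(\mathbf A)\ge\beta^{a-1}$ with probability at least $1-\beta$. In that case all $M$ points miss $\mathcal B$ with conditional probability at most $e^{-1/\beta}\le\beta$. ∎

### 5.2. Proof of Theorem 1

*Step 1: Scales.* Let $c_0\le1/2$ be a small absolute constant. For $1\le t\le r+1$, put $\epsilon_t=2^{t-r-1}\epsilon$ and $\kappa_t=c_0\epsilon_t$. Define $D_1=D/2$ and $D_{t+1}=\sqrt{\kappa_tD_t}$. Since $\kappa_j=2^{j-t}\kappa_t$ and $\sum_{i\ge1}i2^{-i}=2$,

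$$D_t=D_1^{2^{1-t}}\prod\nolimits_{j<t}\kappa_j^{2^{j-t}}\ \ge\ \frac{\kappa_t}{4}(D/\epsilon)^{2^{1-t}}. \tag{7}$$

For $t\le r$, put $s_t=\sqrt{\kappa_t/D_t}$. By (7), $s_t\le2/C_1$, and we take $C_1\ge4$. Set $s_{r+1}=0$ and $c_t=\sqrt{1-s_t^2}$. For $t\le r$ we then have

$$D_{t+1}=s_tD_t,\qquad c_t^2D_t=D_t-\kappa_t.$$

*Step 2: Univariate laws.* Let $F_{r+1}=\mathcal N(D_{r+1},1)$ and, for $t\le r$,

$$F_t=(1-\epsilon_t)\mathcal N(D_t-\kappa_t,1)+\epsilon_t\mathcal N(D_t,2).$$

Let $H_t$ be the law of $c_tA+s_tY$ for independent $A\sim\mathcal N(c_tD_t,1)$ and $Y\sim F_{t+1}$. Thus $H_r=\mathcal N(D_r,1)$ and, for $t<r$,

$$H_t=(1-\epsilon_{t+1})\mathcal N(D_t-s_t\kappa_{t+1},1)+\epsilon_{t+1}\mathcal N(D_t,1+s_t^2).$$

Define $W_t$ by $F_t=(1-\epsilon_t)H_t+\epsilon_tW_t$, that is,

$$W_t=\mathcal N(D_t,2)+\frac{1-\epsilon_t}{\epsilon_t}\big[\mathcal N(D_t-\kappa_t,1)-H_t\big]. \tag{8}$$

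Let $W_t^-$ be the same signed mixture with every variance lowered by $v_t\triangleq s_t^2s_{t+1}^2$, so that $W_t=W_t^-*\mathcal N(0,v_t)$.

We check that $W_t^-$ is a probability density. Suppose $|\mu|\le1$, $v\in[1/2,5/4]$ and $v'\in[3/2,2]$. The derivatives of the density $\mathcal N(\mu,v)$ in $\mu$ and $v$ are then bounded pointwise by an absolute multiple of $\mathcal N(0,v')$. Hence the bracket in (8), with lowered variances, is bounded in absolute value by an absolute multiple of

$$(\kappa_t+\kappa_{t+1}+\epsilon_{t+1}s_t^2)\,\mathcal N(D_t,2-v_t)=\epsilon_t(3c_0+2s_t^2)\,\mathcal N(D_t,2-v_t).$$

Taking $c_0$ small and $C_1$ large, we obtain

$$\tfrac12\mathcal N(D_t,2-v_t)\le W_t^-\le\tfrac32\mathcal N(D_t,2-v_t). \tag{9}$$

*Step 3: The density $\gamma$.* We define the law of $(A_1,\ldots,A_{r+1})$, writing

$$Y_{r+1}=A_{r+1},\qquad Y_t=c_tA_t+s_tY_{t+1}.$$

Draw a type $\tau\in\{1,\ldots,r+1\}$ with $\Pr(\tau=t\mid\tau\ge t)=\epsilon_t$ for $t\le r$. If $\tau=r+1$, draw all $A_j\sim\mathcal N(c_jD_j,1)$ independently. If $\tau=t\le r$, draw the following variables independently:

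- $A_j\sim\mathcal N(c_jD_j,1)$ for $j<t$;
- $c_tA_t\sim\mathcal N(D_t,2-s_t^2)$;
- $c_tA_t+s_tc_{t+1}A_{t+1}\sim W_t^-$, which determines $A_{t+1}$;
- $A_j\sim\mathcal N(0,1)$ for $j\ge t+2$.

Let $\gamma$ be the resulting density. Since $\sum_{t\le r}\epsilon_t<\epsilon$, we have $\gamma\ge(1-\epsilon)\mathcal N(\mathbf m,\mathbf I)$ with $m_j=c_jD_j$. By (8) and (9), the log-density of each type has a gradient of at most linear growth. The same holds for $\gamma$, because $\nabla\log\gamma$ is a convex combination of these gradients. Thus Lemma 1 applies with $d=r+1$.

We assign type $\tau=-1$ to a standard normal row. The following two properties hold for rows of both kinds and every $t\le r$, conditionally on $A_1,\ldots,A_{t-1}$ and $\min(\tau,t)$.

**(a)** *For an independent standard normal $\xi$, the variables $Y_t$ and $c_tA_t+s_t\xi$ have the same law.*

If $\tau<t$, then $Y_{t+1}$ is itself standard normal and independent of $A_1,\ldots,A_t$, which proves the claim. Given $\tau\ge t$, the variables $A_1,\ldots,A_{t-1}$ are independent of the rest. Moreover, $Y_t\sim W_t$ when $\tau=t$. Downward induction on $t$ shows that $Y_t\sim H_t$ given $\tau>t$, and hence $Y_t\sim F_t$ given $\tau\ge t$. The law of $c_tA_t+s_t\xi$ given $\tau\ge t$ is also $F_t$, because $c_t^2D_t=D_t-\kappa_t$.

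**(b)** *The law of $A_t$ is $\Lambda$-regular, with $\Lambda$ depending only on $\epsilon,D,r$.*

If $\tau\le t-2$, this law is standard normal. If $\tau=t-1$, it is an affine image of $W^-_{t-1}$ with a fixed slope, and (9) applies. If $\tau\ge t$, it is a fixed mixture of two normal laws with different variances, which is within a constant factor of the wider one.

*Step 4: The model.* Let $\mathbf A_1,\ldots,\mathbf A_{r+1}$ be the columns of $\mathbf V$, and define the vectors $\mathbf Y_t$ by the recursion in Step 3. Put

$$T_t(\mathbf y)\triangleq p^{-1/2}\Big(\sum\nolimits_{j<t}c_jD_j\mathbf A_j+D_t\mathbf y\Big).$$

Then $\boldsymbol\theta_0=T_t(\mathbf Y_t)$ for every $t$. For $t\le r$, *layer $t$* consists of $M_t$ decoys $T_t(c_t\mathbf A_t+s_t\boldsymbol\xi)$, each with a fresh standard normal $\boldsymbol\xi$. Layer $r+1$ is $\{\boldsymbol\theta_0\}$, and $\boldsymbol\Theta$ is the union of the layers.

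The sizes are chosen in the order $t=r,\ldots,1$. Let $M_{>t}$ be the number of points in the later layers, and let $a$ be valid in Lemma 2 for $\Lambda$ and for $s_1,\ldots,s_r$. Set

$$\zeta=\frac{\eta e^{-K}}{3rk},\qquad\beta_t=\zeta/M_{>t},\qquad M_t=\lceil\beta_t^{-a}\rceil.$$

This gives $\log|\boldsymbol\Theta|\le C\log(1/\zeta)\le C\Delta$.

*Step 5: Elimination of the stages.* Work under $\tilde P$, in the basis of Lemma 1(ii), with types attached to the rows. Let $\mathcal G_t$ be generated by $\mathbf X$, the estimator's randomness, $\mathbf A_1,\ldots,\mathbf A_t$, the values $\min(\tau,t+1)$ of all rows, and layers $1,\ldots,t$. The rows of $\mathbf V$ remain independent given $\mathcal G_t$.

By (a), a decoy in layer $t$ has the same law as $\boldsymbol\theta_0$ given $\mathcal G_{t-1}$. By the tower property, so does every point in a later layer.

Consider the *restricted run*, in which stage $t$ maximizes only over layers $1,\ldots,t$. Its stage-$t$ criteria are $\mathcal G_{t-1}$-measurable, and its output is $\mathcal G_r$-measurable. Fix one stage-$t$ criterion and condition on $\mathcal G_{t-1}$. The criterion and the tie-breaking rule induce, through $T_t$, a total order on $\mathbb R^p$.

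By (b), Lemma 2 applies with $\beta=\beta_t$. Layer $t$ meets $T_t(\mathcal B)$ with probability at least $1-2\beta_t$. Each later point lies in $T_t(\mathcal B)$ with probability $\beta_t$. Hence, except with probability $3\zeta$, some point of layer $t$ outranks all later points.

A union bound over the $rk$ criteria and induction on $t$ show that the actual and restricted runs coincide, except with $\tilde P$-probability $\eta e^{-K}$.

Finally, $\boldsymbol\theta_0$ is a $\mathcal G_r$-measurable vector plus $D_{r+1}\mathbf A_{r+1}/\sqrt p$. Given $\mathcal G_r$, the last $p-N$ entries of $\mathbf A_{r+1}$ are independent standard normal. By (F2), Lemma 1(iii) and (3),

$$P\big(\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|<D_{r+1}/2\big)\le\eta+e^K\big(\eta e^{-K}+2e^{-p/200}\big)\le3\eta.$$

Under $P$, every point of $\boldsymbol\Theta$ has law $\mathcal N(\mathbf 0,D_1^2\mathbf I/p)$. Since $\log|\boldsymbol\Theta|\le CN$, (F1) and (3) show that $\boldsymbol\Theta$ lies in the ball of radius $D$, except with probability $\eta$. Averaging over $\mathbf V$ and the decoys yields a fixed instance on which the error is at least $D_{r+1}/2$ with probability at least $1-4\eta$. Using (7) and replacing $\eta$ by $\eta/4$ proves (4). ∎

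### 5.3. Proof of Theorem 2

Take $r=1$ and $2\alpha<\kappa<2\alpha_\epsilon$. Choose $0<\lambda<1$ with $\lambda^3\kappa\ge2\alpha$. Set $D_1=\lambda D$, $s_1^2=\kappa/D_1$, $c_1^2=1-s_1^2$ and $D_2=s_1D_1$. Write

$$f_0=\mathcal N(D_1,1),\qquad f_1=\mathcal N(D_1-\kappa,1),\qquad\psi=\mathcal N(D_1,2).$$

We have $\int(f_0-f_1)_+=2\Phi(\kappa/2)-1<\epsilon/(1-\epsilon)$. Also, $(f_0-f_1)_+/\psi$ is continuous and vanishes at infinity. Therefore there are $\rho>0$ and a smooth positive density $\omega$, proportional to $\psi$ outside a bounded interval, such that

$$(1-\epsilon)(f_0-f_1)_+\le(1-2\rho)\,\epsilon\,\omega.$$

Up to translation, these choices do not depend on $D$.

Let $\bar\omega=\omega*\mathcal N(0,s_1^2)$. Since $(\log\omega)''$ is bounded, Jensen's inequality gives $\bar\omega\ge(1-O(s_1^2))\,\omega$ uniformly. For large $D$, it follows that

$$W\triangleq\bar\omega-\frac{1-\epsilon}{\epsilon}(f_0-f_1)\ge\rho\,\bar\omega.$$

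Thus $W$ is a density. It is within a constant factor of $\mathcal N(D_1,2+s_1^2)$, and it satisfies $|W'(y)|\le C(1+|y|)W(y)$.

Define $\gamma$ as follows. With probability $1-\epsilon$, draw $(A_1,A_2)\sim\mathcal N((c_1D_1,D_2),\mathbf I)$. Otherwise, draw $c_1A_1\sim\omega$ and $Y_1=c_1A_1+s_1A_2\sim W$ independently. The hypotheses of Lemma 1 hold, and so does (b). Property (a) is the identity

$$(1-\epsilon)f_0+\epsilon W=(1-\epsilon)f_1+\epsilon\bar\omega.$$

Steps 4 and 5 now show that all $k$ maximizers are decoys, with $P$-probability at least $1-2\eta$. Under $P$, the difference between a decoy and $\boldsymbol\theta_0$ has law $\mathcal N(\mathbf 0,2\kappa D_1\mathbf I/p)$. By (F1) and (3), except with probability $\eta$, the model lies in the ball of radius $D$ and all these differences have norm at least

$$\lambda\sqrt{2\kappa D_1}\ge2\sqrt{\alpha D}.$$

Averaging and rescaling $\eta$ complete the proof. ∎

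### 5.4. Proof of Theorem 3

We may assume that $p\le CN^3$. Otherwise, place the model in a coordinate subspace of that dimension, and regard the remaining, pure noise, coordinates as internal randomness.

Put $D_1=D/2$ and apply Lemma 1 with $d=1$, $m=D_1$ and

$$\gamma=(1-\epsilon)\mathcal N(D_1,1)+\epsilon\,\mathcal N(-(1-\epsilon)D_1/\epsilon,1).$$

This law has mean zero. By Hoeffding's lemma, it is sub-Gaussian with variance factor $\sigma^2=1+D_1^2/(4\epsilon^2)$. Set

$$\ell^2=2\sigma^2(K+\log(k/\eta)),\qquad M=\lceil p^2/(1-\Phi(\ell+1))\rceil,$$

so that $\log M\le C(\Delta+\log N)$. Draw independent standard normal vectors $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_M$. Let $\boldsymbol\Theta'$ be the convex hull of the points $D_1\boldsymbol\xi_j/\sqrt p$. Let $\boldsymbol\Theta$ be the convex hull of $\boldsymbol\Theta'$ and $\boldsymbol\theta_0=D_1\mathbf V/\sqrt p$.

Let $E_0$ be the event that all $\|\boldsymbol\xi_j\|\le2\sqrt p$ and that $\max_j\mathbf u^T\boldsymbol\xi_j\ge\ell$ for every unit vector $\mathbf u$. The unit sphere has a $1/(2\sqrt p)$-net of size at most $(1+4\sqrt p)^p$. At each net point, the maximum is below $\ell+1$ with probability at most $e^{-p^2}$. Together with (F1) and (3), this gives

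$$P(E_0,\ \|\mathbf V\|\le2\sqrt p)\ge1-\eta.$$

On this event, $\boldsymbol\Theta$ lies in the ball of radius $D$.

Under $\tilde P$, consider the restricted run on $\boldsymbol\Theta'$. It is determined by $\mathbf X$, the $\boldsymbol\xi_j$ and the internal randomness. Let $\tilde{\boldsymbol\theta}$ be one of its maximizers, and let $\mathbf u$ be the gradient of the criterion there. On $E_0$, first-order optimality gives

$$\mathbf u^T\tilde{\boldsymbol\theta}=\max\nolimits_{\boldsymbol\theta\in\boldsymbol\Theta'}\mathbf u^T\boldsymbol\theta\ge\ell\|\mathbf u\|D_1/\sqrt p.$$

If $\mathbf u^T\mathbf V\le\ell\|\mathbf u\|$, then $\tilde{\boldsymbol\theta}$ also satisfies the optimality condition on $\boldsymbol\Theta$, and it is the unique maximizer there. By Lemma 1(ii) and the sub-Gaussian bound, this inequality fails with conditional probability at most $e^{-\ell^2/(2\sigma^2)}=\eta e^{-K}/k$.

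Hence the $\tilde P$-probability that $E_0$ holds and the two runs differ is at most $\eta e^{-K}$. By (F2), the restricted output is at distance at least $D_1/2=D/4$ from $\boldsymbol\theta_0$, except with probability $2e^{-p/200}$. Lemma 1(iii) and averaging finish the proof as in Step 5. ∎

### 5.5. Proof of Theorem 4

Let $\mathcal U$ be the set of differences of points in $\boldsymbol\Theta\cup\{\mathbf 0\}$. We first show that, with probability at least $1-\eta$,

$$\big|\operatorname{med}_n\mathbf u^T(\mathbf x_n-\boldsymbol\theta_0)\big|\le\alpha\max(\|\mathbf u\|,\alpha)\qquad\forall\,\mathbf u\in\mathcal U. \tag{10}$$

Fix $\alpha'\in(\alpha_\epsilon,\alpha)$. Let $\chi$ equal $0$ below $\alpha'$, equal $1$ above $\alpha$, and be linear in between. Let $\iota_n$ indicate an outlier, and write $\mathbf x_n=\boldsymbol\theta_0+\mathbf z_n$ when $\iota_n=0$. For $\mathbf v=\mathbf u/\max(\|\mathbf u\|,\alpha)$, the fraction of samples with $\mathbf v^T(\mathbf x_n-\boldsymbol\theta_0)\ge\alpha$ is at most

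$$\frac1N\sum\nolimits_n\big[\iota_n+(1-\iota_n)\chi(\mathbf v^T\mathbf z_n)\big].$$

Since $\|\mathbf v\|\le1$, this average has expectation at most $1-(1-\epsilon)\Phi(\alpha')<1/2$.

The set of these $\mathbf v$ has width at most $2w(\boldsymbol\Theta)/\alpha$. By symmetrization, contraction and the bounded differences inequality [24], the averages exceed their expectations by at most $C(1+w(\boldsymbol\Theta))/\sqrt N$, uniformly in $\mathbf v$, with probability at least $1-\eta$. For the stated $N$, they are therefore all below $1/2$. Since $\mathcal U$ is symmetric, (10) follows.

Put $\delta_t=\|\hat{\boldsymbol\theta}^{(t)}-\boldsymbol\theta_0\|$. The criterion in (5) equals

$$\operatorname{med}_n(\boldsymbol\theta-\hat{\boldsymbol\theta}^{(t-1)})^T(\mathbf x_n-\boldsymbol\theta_0)+\tfrac12\big(\delta_{t-1}^2-\|\boldsymbol\theta-\boldsymbol\theta_0\|^2\big).$$

Comparing its values at $\hat{\boldsymbol\theta}^{(t)}$ and $\boldsymbol\theta_0$, and using (10), we obtain

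$$\delta_t^2\le2\alpha\Big[\max\big(\|\hat{\boldsymbol\theta}^{(t)}-\hat{\boldsymbol\theta}^{(t-1)}\|,\alpha\big)+\max(\delta_{t-1},\alpha)\Big].$$

For $t=1$ both norms are at most $D$, which gives the first claim. In general, $\delta_t^2\le2\alpha(\delta_t+2\delta_{t-1}+2\alpha)$. Thus either $\delta_t\le8\alpha$ or $\delta_t^2\le8\alpha\delta_{t-1}$. The second claim follows by induction from $\delta_0\le D$. ∎

## 6. CONCLUSION

We determined the worst-case accuracy of minimum divergence estimation for a structured Gaussian mean when $p/N\to\infty$. A criterion that is built without reference to the model cannot avoid an error of order $\sqrt{\epsilon D}$, whatever weights or bandwidth it uses. Each further stage can at best take a square root of the ratio between the error and $\epsilon$, and the median likelihood ratio achieves this. Smooth strictly concave criteria make no such progress.

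The hard models are constructed for the purpose, and those in Theorems 1 and 2 are finite. The results do not cover specific families such as linear subspaces, the exact behavior when $p/N$ stays bounded, or the cost of the maximization in (5).
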